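# The Price of Random Data Placement in Gradient Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Liu and Shroff showed that $n$ workers can tolerate $s=\lfloor\delta n\rfloor$ random stragglers with computation load about $\log n/\log(1/\delta)$, provided that the code designer places the $n$ data partitions. We study fixed $\delta\in(0,1)$ when the data is already placed: each worker stores each partition independently with probability $h/n$, and sends one linear combination whose real coefficients may depend on the whole placement. For $\log^2n\le h\le n^{o(1)}$, we prove that exact recovery with high probability at load $n^{o(1)}$ requires relocating $s-o(n)$ partitions. Relocating $s+o(n)$ suffices, even at the asymptotically optimal load. More generally, if $hd^2\le n^{\alpha+o(1)}$ with $\alpha<1$, such a code of load $d$ leaves at most $(n-s)/(1-\alpha)+o(n)$ partitions in place. We give a matching construction at $\alpha=1-1/b$ for every integer $b\ge1$. In particular, when half the workers straggle and no data is moved, the storage threshold for subpolynomial load is $n^{1/2+o(1)}$.

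## I. Introduction

In distributed gradient descent, a master needs the sum of $n$ partial gradients, and slow workers delay every iteration. Gradient coding [1] replicates the data so that the sum can be decoded without these stragglers. Its cost is the *computation load*, the number of partial gradients that a worker evaluates. Tolerating every set of $s$ stragglers requires load $s+1$.

Wang, Liu and Shroff [2] showed that random stragglers are much cheaper. If a fraction $\delta$ of the workers straggle, the optimal load for exact recovery with high probability is $(1+o(1))\log n/\log(1/\delta)$. Their converse uses one fact: every partition must be held by some surviving worker.

A random placement with logarithmic storage already has this property, and random replication is common in storage systems [3]. Both constructions in [2] ask for more. The fractional repetition code (FRC) and the batch raptor code (BRC) form *batches* of partitions that are stored on identical sets of workers. It is conceivable that good coefficients could replace this alignment, since the designer has one real parameter per stored copy. This leads to our question.

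*Can the logarithmic load of [2] be reached on randomly placed data by choosing only the coefficients? If not, how much data must be moved or stored?*

### A. Main Contribution

Let $\delta\in(0,1)$ be fixed, and let each worker store about $h$ random partitions. We prove that if $hd^2\le n^{\alpha+o(1)}$ with $\alpha<1$, then every linear code of load $d$ that recovers the gradient with probability at least $1/2$ satisfies
$$\#\{\text{partitions left in place}\}\le\frac{n-s}{1-\alpha}+o(n). \tag{1}$$
With high probability over the placement, this holds simultaneously for all real coefficients, with no limit on their size or precision. For $\alpha=0$ it says that $n-s$ messages can deliver the *sum* of only about $n-s$ randomly placed partial gradients. That many could have been decoded individually.

We also construct the *anchored batch code* (ABC). It has the asymptotically optimal load of [2], and it meets the smaller of (1) and $n$ at $\alpha=0,\frac12,\frac23,\ldots$. Table I lists the consequences.

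**Table I. Exact recovery with high probability.** Here $d^*=(1+o(1))\log n/\log(1/\delta)$.

| Result | Random storage $h$ | Load | Relocated partitions |
|---|---|---|---|
| FRC [2] | not used | $d^*$ | up to $n$ |
| Code for arbitrary placements [4] | $\Theta(n)$ | $\Theta(n)$ | $0$ |
| ABC | $\log^2n$ | $d^*$ | $s+o(n)$ |
| Our converse | $n^{o(1)}$ | $n^{o(1)}$ | at least $s-o(n)$ |
| ABC, $\delta<1-1/b$ | $n^{1-1/b}\log^{2/b}n$ | $d^*$ | $0$ |
| ABC, $\delta=1-1/b$ | $n^{\delta}\log^{2/b}n$ | $O(\log^2n)$ | $0$ |
| Our converse | at least $n^{\delta-o(1)}$ | $n^{o(1)}$ | $0$ |
| Our converse | at least $n^{\delta/3-o(1)}$ | any | $0$ |

### B. Related Literature

Expander codes [5], Bernoulli codes [6] and the graph codes of Glasgow and Wootters [7] control the squared error of an approximate gradient. Batching also appears in [8], and recovery of partial sums is studied in [9]. The closest work on prescribed placements is by Jahani-Nezhad and Maddah-Ali [4], who show that against worst-case stragglers only the minimum replication matters. See [10] for several linear functions, and [11] for data shuffling after a random placement. For exact recovery under random stragglers on a random placement, the only earlier storage lower bound we know is the logarithmic covering bound.

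Our method descends from work on minrank. Golovnev, Regev and Weinstein [12] count low-rank matrices through their sparse bases. Alon, Balla, Gishboliner, Mond and Mousset [13] extend this to real matrices using the zero-pattern bound of Rónyai, Babai and Ganapathy [14]. For rank $r$ and $W$ nonzero entries, their estimate contains the factor $n^{20rW/n}$, so it is useful only when $r/n$ is small. We need the constant $1$ in place of $20$, and we obtain it for a special class of matrices. To do so we combine the independence argument of [14] with the method of multiplicities [15]. Our repeated use of small random sets of stragglers is inspired by [16]. Rank formulas for sparse random matrices, such as [17], do not cover entries optimized after the support is seen.

## II. Preliminaries

### A. Problem Formulation

We use the model of [2]. There are $n$ workers and $n$ partitions, with partial gradients $g_1,\ldots,g_n$. A code is a matrix $A\in\mathbb R^{n\times n}$, and worker $i$ sends $\sum_jA_{ij}g_j$. The load $\kappa(A)$ is the largest number of nonzero entries in a row.

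Fix $\delta\in(0,1)$ and put $s=\lfloor\delta n\rfloor$. The survivors form a uniformly random set $S$ of size $n-s$, and $A_S$ consists of their rows. Define
$$\operatorname{miss}(A_S)=\min_u\|A_S^Tu-1_n\|_0 .$$
This is the least number of partial gradients that receive a coefficient other than $1$. Recovery is *exact* when it is zero.

**Definition 1 (Random placement).** A placement is a set $P\subseteq[n]\times[n]$, where $(i,j)\in P$ means that worker $i$ stores partition $j$. For $h\ge1$, a random placement is *$h$-spread* if
$$\mathbb P(E\subseteq P)\le(h/n)^{|E|}\quad\text{for all }E\subseteq[n]\times[n].$$
The *Bernoulli placement with storage $h$* contains each pair independently with probability $h/n$.

The Bernoulli placement is $h$-spread. So is the placement that sends each partition independently to $h$ uniformly chosen workers.

**Definition 2 (Relocation).** A code $A$ *keeps* partition $j$ if $(i,j)\in P$ whenever $A_{ij}\ne0$. Otherwise it *relocates* $j$.

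The code is chosen after $P$ and before $S$. It may ignore stored copies, and it may put a relocated partition on any workers, subject to its load.

### B. Main Results

**Theorem 1.** *Fix $\delta\in(0,1)$, $\alpha\in[0,1)$ and $\xi\in(0,1]$. Suppose that $d=d(n)\to\infty$ and $hd^2\le n^{\alpha+o(1)}$, and let $P$ be $h$-spread. With probability $1-o(1)$ over $P$, every $A\in\mathbb R^{n\times n}$ satisfying*
$$\kappa(A)\le d,\qquad \mathbb P_S\big[\operatorname{miss}(A_S)\le n/d^{1+\xi}\big]\ge\tfrac12 \tag{2}$$
*keeps at most $\left(\frac{1-\delta}{1-\alpha}+o(1)\right)n$ partitions.*

For exact recovery the assumption $d\to\infty$ costs nothing, because $d$ can be replaced by $\max\{d,\log n\}$.

**Theorem 2.** *Fix $\delta\in(0,1)$ and an integer $b\ge1$. Let $P$ be the Bernoulli placement with $n^{1-1/b}\log^{2/b}n\le h\le n$. With probability $1-o(1)$ over $P$, there is a code that recovers exactly with probability $1-o(1)$ over $S$, has load at most $(1+o(1))\log n/\log(1/\delta)$, and keeps at least*
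$$\min\{n,\ b(n-s)-o(n)\}$$
*partitions. In particular, it keeps all of them if $\delta<1-1/b$. If $\delta=1-1/b$, all can be kept with load at most $(1+o(1))\log^2n$.*

The following consequences hold with probability $1-o(1)$ over a Bernoulli placement. In them, a code *works* if it recovers exactly with probability at least $1/2$.

**Corollary 1 (Relocation).** *Let $\log^2n\le h\le n^{o(1)}$ and $d=n^{o(1)}$. Every working code of load at most $d$ relocates at least $s-o(n)$ partitions. Some working code of load $(1+o(1))\log n/\log(1/\delta)$ relocates at most $s+o(n)$.*

**Corollary 2 (Storage).** *Fix $\nu>0$ and forbid relocation. If $hd^2\le n^{\delta-\nu}$, no code of load at most $d$ works. If $h\le n^{\delta/3-\nu}$, no code of any load works. When $\delta=1-1/b$ for an integer $b\ge2$, the storage threshold for working codes of subpolynomial load is $n^{\delta+o(1)}$.*

**Notation.** Logarithms are natural. $A_j$ is the $j$th column of $A$. The *weight* of a vector is the size of its support, and $\mathbb R^T$ is the space of vectors supported in $T$. A random set has *density* $\rho$ if it contains each element independently with probability $\rho$.

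## III. Lower Bound

The proof has two parts. We first show that a gradient code forces a low-rank family of vectors inside its support. We then show that a random placement supports no such family.

### A. From Codes to Clean Families

**Definition 3 (Clean family).** Let $(x_j)_{j\in J}$ be vectors in $\mathbb R^n$, where $J\subseteq[n]$, and let $X$ be their span. A set $Q\subseteq J$ is *clean* if:

1. the supports of the $x_j$, $j\in Q$, are pairwise disjoint;
2. every vector of $X$ supported in their union is a linear combination of the $x_j$, $j\in Q$.

The vectors form a *$(c,k)$-family* if each has weight at least $c$ and $J$ splits into at most $k$ clean sets. The *rank* of the family is $\dim X$, and its *pattern* is $\{(i,j):x_j(i)\ne0\}$.

Subsets of clean sets are clean. Cleanness excludes trivial causes of low rank, such as many generic vectors crowded into few coordinates.

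**Lemma 1.** *Fix $\delta\in(0,1)$, $\xi\in(0,1]$, $0<\eta<\delta/4$, $0<\gamma\le\xi/2$ and an integer $c\ge1$. Let $d\to\infty$ with $d\le\sqrt n$. There is a constant $\zeta>0$ such that the following holds for all large $n$. If $A$ satisfies (2) and $J_*\subseteq[n]$ has size at least $\eta n$, then there is a $(c,\lfloor d^{2+\gamma}\rfloor)$-family $(x_j)_{j\in J}$ with $J\subseteq J_*$, $|J|\ge\zeta n$, $\operatorname{supp}x_j\subseteq\operatorname{supp}A_j$, and*
$$\frac{\operatorname{rank}(x_j)_{j\in J}}{|J|}\le\frac{(1-\delta+3\eta)n}{(1-3\eta)|J_*|}. \tag{3}$$

Deleting about $\delta n$ random rows gives the rank bound, and deleting a few more rows gives cleanness. The difficulty is to keep the weights above $c$. We show that if this fails, then the code contains a gradient code on far fewer workers. That can happen only a bounded number of times.

### B. Counting Clean Families

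Real coefficients cannot be enumerated, so we count patterns through a packing bound. A polynomial $f$ *vanishes to order at least $\mu$* at $Z$ if $f(Z+Y)$ has no monomial in $Y$ of degree less than $\mu$.

**Lemma 2.** *Let $Z_1,\ldots,Z_M\in\mathbb R^w$, and let $f_1,\ldots,f_M$ be polynomials of degree at most $g$. Suppose that $f_a(Z_a)\ne0$ and that $f_a$ vanishes to order at least $\mu>0$ at $Z_{a'}$ whenever $a'\ne a$. Then $M\le(1+g/\mu)^w$.*

Our polynomials are products of minors of a basis. If two clean families have very different patterns, many minors that are nonsingular for one have large corank for the other. Their total degree is large, but its ratio to the order of vanishing is small.

**Lemma 3.** *Let $n\ge3$, $c,k\ge1$ and $1\le t\le n$ be integers. Consider $(c,k)$-families whose weights are at most $t$ and sum to $W$, and which contain a basis of their span of total weight $W_0$. The number of their patterns is at most*
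$$n^{W_0}\,\big(3k\,n^{1/c}\log^4n\big)^W\exp\!\left(3n+\frac{2nt}{\log n}\right).$$

Thus only the entries of a basis cost a factor $n$ each. Every entry, however, costs a factor $h/n$ in probability. Comparing the two gives a rank bound.

**Theorem 3.** *Let $P$ be $h$-spread, and let $c,k\ge1$ be integers. With probability $1-o(1)$, every $(c,k)$-family $(x_j)_{j\in J}$ whose pattern lies in $P$ has rank at least*
$$\left(1-\frac1c-\frac{\log(3hk\log^4n)}{\log n}\right)|J|-\frac{7n}{\log n}.$$

Theorem 1 follows by applying Lemma 1 and Theorem 3 to the kept partitions.

## IV. Anchored Batch Code

### A. Code Design

The construction takes the batch layer from [2] and fits it to the given placement. Any $b$ partitions have about $h^b/n^{b-1}$ holders in common. Once this number is large, those partitions can share a batch without being moved.

**Definition 4 (Anchored batch code).** Fix $0<\eta<(1-\delta)/4$, and put
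$$M=\lfloor(1-\delta-2\eta)n\rfloor,\qquad w=\left\lceil\frac{(1+\eta)\log n}{\log(1/\delta)}\right\rceil .$$

1. Independently of $P$, split the partitions into $M$ batches whose sizes differ by at most one. In each batch, mark $b$ partitions as *anchors*, or all of them if there are fewer than $b$.
2. Assign each batch to $w$ workers that already store all its anchors, using the balanced assignment of Appendix F. Copy its other partitions to these workers.
3. Choose algebraically independent reals $z_{iq}$ for the assigned pairs of a worker $i$ and a batch $q$. Set $A_{ij}=z_{iq}$ for each partition $j$ in $q$, and set all other entries to zero.

All $\min\{n,bM\}$ anchors are kept. The master solves a linear system for the $M$ batch sums and adds them. Appendix F shows that the system has full column rank with high probability, which proves Theorem 2.

**Example 1.** Let $n=6$, $s=2$ and $b=2$, with batch sums $G_1=g_1+g_2$, $G_2=g_3+g_4$ and $G_3=g_5+g_6$. Suppose the common holders of the three pairs happen to be $\{1,2,3\}$, $\{3,4,5\}$ and $\{5,6,1\}$. The workers can send
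$$G_1+G_3,\quad G_1,\quad G_1+G_2,\quad G_2,\quad G_2+G_3,\quad G_3 .$$
Any four messages determine all three sums, and no data has moved.

### B. Necessity of the Batch Layer

Theorem 1 also limits codes that, like the BRC, place whole batches at random.

**Corollary 3.** *Split the data into $n/b$ batches of fixed size $b$. Let each worker independently choose a uniformly random set of batches, whose size has any distribution bounded by $d/b$, where $d\to\infty$ and $d=n^{o(1)}$. If $b<1/(1-\delta)$, then with probability $1-o(1)$ no choice of real coefficients on this placement satisfies (2).*

The coefficients here may even differ within a batch. Thus no such degree distribution removes the need for batching when exact or nearly exact recovery is required.

## V. Conclusion

The logarithmic load of [2] depends on control of the placement. With subpolynomial storage and load, exact recovery requires relocating about one partition per straggler, and this is enough once $h\ge\log^2n$. Without relocation, the storage must be polynomial.

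Three questions remain. First, when $1/(1-\delta)$ is not an integer, we locate the storage exponent for subpolynomial load only between $\delta$ and $1-1/\lceil1/(1-\delta)\rceil$. Second, we do not know whether the factor $d^2$ in Theorem 1 can be removed, which matters for polynomial loads. Third, our converse counts incorrect coefficients and does not bound the least-squares error. That error can vanish relative to $n$ on random placements [6], and its optimal rate there is not determined by our results.

## Appendix

### A. Proof of Lemma 1

Implicit constants depend only on the fixed parameters. Put $\tau=n/d^{1+\xi/2}$, so that $\tau\to\infty$ and $\tau=o(n)$.

We use the following averaging fact twice. Suppose an event has probability at least $p$, and a set of bad values of a random variable $R$ has probability at most $p/2$. Then some value of $R$ that is not bad gives the event conditional probability at least $p/2$.

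A *reduced code of level $\ell$* is a matrix $B\in\mathbb R^{I\times J}$ with $I\subseteq[n]$, $J\subseteq J_*$ and $\operatorname{supp}B_j\subseteq\operatorname{supp}A_j$, such that:

- $|I|\le(1-\delta+3\eta)\,n\,d^{-\ell\gamma/2}$ and $|J|\ge\eta^\ell(1-\eta)|J_*|$;
- for a random subset of $I$ of density $2^{-\ell}\eta$, with probability at least $2^{-\ell-1}e^{-\tau}$ there is $u\in\mathbb R^I$ vanishing on that subset with $u\cdot B_j=1$ for all $j\in J$.

**Step 1: A reduced code of level zero exists.** Let $R,R'\subseteq[n]$ be independent, of densities $\delta-2\eta$ and $\eta$. Their union has size at most $s$ with probability $1-o(1)$, and is uniform given its size. By (2) and monotonicity, with probability at least $1/2-o(1)$ some $u$ vanishing on $R\cup R'$ has $u\cdot A_j=1$ outside a set of at most $n/d^{1+\xi}$ indices.

There are $\exp(O(nd^{-1-\xi}\log d))=e^{o(\tau)}$ such exceptional sets. Hence one fixed set $Y$ serves with probability at least $e^{-\tau}$. The event $|R|<(\delta-3\eta)n$ has probability $e^{-\Omega(n)}$. Averaging gives a value of $R$ for which the restriction of $A$ to $([n]\setminus R)\times(J_*\setminus Y)$ has level zero.

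A reduced code has nonzero columns and rows of weight at most $d$, so $|I|\ge|J|/d$. At any fixed level this is $\Omega(n/d)$. Level $\lceil4/\gamma\rceil$ would require $|I|\le n/d^2$, and so is impossible for large $n$.

We can therefore choose $\ell<\lceil4/\gamma\rceil$ such that a reduced code $B$ of level $\ell$ exists and none of level $\ell+1$ does. Write $m=|I|$ and $T_j=\operatorname{supp}B_j$, and let $C\subseteq\mathbb R^I$ be the column space of $B$. Then
$$|J|=\Omega(n),\qquad m=\Omega(n/d),\qquad\sum_{j\in J}|T_j|\le md. \tag{4}$$

**Step 2: Grouping the columns.** Given $D\subseteq I$, let $V_j$ be the image of $\mathbb R^{T_j}$ in $\mathbb R^I/(C+\mathbb R^D)$. Call $Q\subseteq J$ *independent* if the sum of the $V_j$, $j\in Q$, is direct. The *mass* of $Q$ is $\sum_{j\in Q}|T_j|$. Put $\sigma=md^{-1-\gamma}$, and start with $D=\emptyset$.

Remove from $J$ disjoint independent sets of mass at least $\sigma$ for as long as possible. If at most $\eta|J|$ indices remain, stop. Otherwise take a maximal independent set $Q$ among the remaining indices, add $\bigcup_{j\in Q}T_j$ to $D$, and restart the grouping from all of $J$.

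At a restart, $Q$ has mass less than $\sigma$, so $|Q|<\sigma\le\eta|J|/2$. By maximality, each remaining $j\notin Q$ has $V_j\cap\sum_{j'\in Q}V_{j'}\ne\{0\}$. Enlarging $D$ takes the quotient by this sum, and hence lowers $\dim V_j$.

Thus $\sum_j\dim V_j$ falls by at least $\eta|J|/2$ at each restart. By (4) there are $O(d)$ restarts. At termination,
$$|D|=O(d\sigma)=O(md^{-\gamma}), \tag{5}$$
and all but at most $\eta|J|$ indices lie in at most $md/\sigma=d^{2+\gamma}$ independent groups.

For this final $D$, put $K_j=\mathbb R^{T_j}\cap(C+\mathbb R^D)$. Call $j$ *long* if some nonzero vector of $K_j$ with inclusion-minimal support has weight greater than $c$. Otherwise call $j$ *short*. Every subspace is spanned by its nonzero vectors of minimal support. So for short $j$, the column $B_j\in K_j$ is a sum of vectors of $K_j$ of weight at most $c$.

**Step 3: Fewer than $\eta|J|$ indices are short.** Suppose otherwise. We construct a reduced code of level $\ell+1$.

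Let $C_0$ be the span of the differences of columns of $B$, and let $\pi$ be the quotient map onto $\mathbb R^I/C_0$. Note that $\dim\pi(C)\le1$. Let $R,R'\subseteq I$ be independent, each of density $\rho=2^{-\ell-1}\eta$.

We grow a set $H$, starting from $H_0=D$, and expose $R$ only on the current $H$. There are stages $a=0,\ldots,c$. In stage $a$, put $E_a=\pi(C+\mathbb R^{H_a})$. As long as some vector $z$ of weight at most $c$, supported outside the current $H$, satisfies
$$\pi(z)\in E_a\setminus\pi(\mathbb R^{R\cap H}),$$
choose one by a fixed rule and add its support to $H$. When none is left, call the current set $H_{a+1}$. By construction,
$$\|z\|_0\le c,\quad \operatorname{supp}z\cap H_{a+1}=\emptyset,\quad \pi(z)\in E_a\quad\Longrightarrow\quad\pi(z)\in\pi(\mathbb R^R). \tag{6}$$

At each step, $\operatorname{supp}z\subseteq R$ with conditional probability at least $\rho^c$. When this happens, $\dim(E_a\cap\pi(\mathbb R^{R\cap H}))$ increases. It can increase at most $\dim E_a\le|H_a|+1$ times. By comparison with a binomial variable and the Chernoff bound, stage $a$ reaches
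$$\big\lceil16\rho^{-c}(|H_a|+1+\tau)\big\rceil$$
steps with probability at most $e^{-2\tau}$. Each step adds at most $c$ elements. Except with probability $(c+1)e^{-2\tau}$, the final set $H=H_{c+1}$ therefore satisfies
$$|H|=O(|D|+\tau)=O(md^{-\gamma})\le md^{-\gamma/2}. \tag{7}$$
Here we used (4), (5) and $\gamma\le\xi/2$.

The density of $R\cup R'$ is at most $2^{-\ell}\eta$. By averaging, fix $R$ such that (7) holds and, with probability at least $2^{-\ell-2}e^{-\tau}$ over $R'$, some $u$ vanishing on $R\cup R'$ has $u\cdot B_j=1$ for all $j\in J$. Every such $u$ is orthogonal to $C_0+\mathbb R^R$.

Let $z\in K_j$ have weight at most $c$, so that $\pi(z)\in E_0$. Its support misses one of the $c+1$ disjoint layers $H_{a+1}\setminus H_a$. For this $a$, let $z'$ agree with $z$ on $H_a$ and vanish elsewhere. Then $z-z'$ is supported outside $H_{a+1}$, and $\pi(z-z')\in E_a$. By (6), $z-z'\in C_0+\mathbb R^R$.

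For each short $j$, apply this replacement to every summand of $B_j$. We obtain a vector $B'_j$ supported in $T_j\cap H$ with $B_j-B'_j\in C_0+\mathbb R^R$. Hence $u\cdot B'_j=1$ for every $u$ as above. The columns $B'_j$, on the row set $H$, form a reduced code of level $\ell+1$. This is a contradiction.

**Step 4: The family.** Let $J'$ consist of the long indices that lie in a group. Then $|J'|\ge(1-2\eta)|J|=\Omega(n)$. For $j\in J'$, choose $x_j\in K_j$ of minimal support and weight greater than $c$, and extend it by zeros to $\mathbb R^n$. These vectors lie in $C+\mathbb R^D$, and their rank is at most $m$.

Let $Q$ be the intersection of a group with $J'$. Suppose that $i$ lies in the supports of both $x_j$ and $x_{j'}$ for distinct $j,j'\in Q$. The image of the unit vector $e_i$ then lies in $V_j\cap V_{j'}=\{0\}$, so $e_i\in K_j$. This contradicts the minimality of $\operatorname{supp}x_j$. Hence the supports are disjoint.

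Next let $z\in C+\mathbb R^D$ be supported in their union. Write $z=\sum_{j\in Q}z_j$ with $\operatorname{supp}z_j\subseteq\operatorname{supp}x_j$. The images of the $z_j$ sum to zero, so independence gives $z_j\in K_j$. Minimality makes $z_j$ a multiple of $x_j$. Thus $Q$ is clean.

If $\ell=0$, then $m\le(1-\delta+3\eta)n$ and $|J'|\ge(1-3\eta)|J_*|$, which gives (3) for $J'$. If $\ell\ge1$, then $m/|J'|=o(1)$, while the right side of (3) is at least $1-\delta$. ∎

### B. Proof of Lemma 2

Let $L$ be a positive integer and $q=\lceil\mu L\rceil$. Suppose that $\sum_af_a^Lp_a=0$, where each $p_a$ has degree less than $q$. At $Z_a$, all other terms vanish to order at least $q$, so $f_a^Lp_a$ does too. Since $f_a(Z_a)\ne0$, the polynomial $p_a$ vanishes there to order at least $q$. Its degree forces $p_a=0$.

The linear map $(p_a)_a\mapsto\sum_af_a^Lp_a$ is therefore injective. Comparing dimensions gives
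$$M\binom{q-1+w}{w}\le\binom{gL+q+w}{w}.$$
Letting $L\to\infty$ proves the lemma. ∎

### C. Proof of Lemma 3

We use the inequality $\binom Nv\le z^{-v}e^{Nz}$, valid for $z>0$. Put $W_1=W-W_0$ and $\Delta=n/\log^2n$.

For each family, fix a basis of weight $W_0$ indexed by $J_0$, and let $J_1=J\setminus J_0$. Split $J_1$ into clean sets $Q_1,\ldots,Q_k$, some possibly empty. Define
$$U_\ell=\bigcup_{j\in Q_\ell}\operatorname{supp}x_j,\qquad U=\bigcup_{\ell=1}^k\,(U_\ell\times\{\ell\}).$$
The set $U$ has $W_1$ elements. It is divided into $|J_1|$ *cells* $\operatorname{supp}x_j\times\{\ell\}$, $j\in Q_\ell$, each of size at most $t$. Call this division $\Pi$.

**Step 1: Coarse data.** There are at most $3^n$ choices of $(J_0,J_1)$. The numbers of choices for the pattern of the basis and for $U$ are at most
$$\binom{n^2}{W_0}\le\left(\frac{n\log^2n}{t}\right)^{W_0}e^{nt/\log^2n}\quad\text{and}\quad\binom{nk}{W_1}\le k^{W_1}e^n. \tag{8}$$
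Fix these data, and let $r=|J_0|$. A basis is now an $n\times r$ matrix $Z$ with a fixed support, which we regard as a point of $\mathbb R^{W_0}$.

**Step 2: Few divisions are far apart.** The *distance* between two divisions is the number of cells of one that are not cells of the other. This is symmetric, since both have $|J_1|$ cells. Among the divisions that occur, choose a maximal collection $\Pi_1,\ldots,\Pi_M$ with pairwise distances greater than $\Delta$. Let $Z_a$ be the basis of a family giving $\Pi_a$.

Let $F$ be a *transversal* of $\Pi_a$, that is, a set with one element from each cell. Write $F_\ell=\{i:(i,\ell)\in F\}$. We claim that the rows of $Z_a$ indexed by
$$([n]\setminus U_\ell)\cup F_\ell \tag{9}$$
have rank $r$. Indeed, if $Z_ay$ vanishes on these rows, then cleanness makes it a combination of the $x_j$, $j\in Q_\ell$. Vanishing on $F_\ell$ forces every coefficient to be zero. So $Z_ay=0$, and $y=0$.

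Choose an $r\times r$ minor $f_{a,F,\ell}(Z)$ on the rows (9) that is nonzero at $Z_a$. It is a polynomial of degree at most $n$ in the $W_0$ entries of $Z$.

Now take $a'\ne a$. Each cell of $\Pi_{a'}$ inside $U_\ell\times\{\ell\}$ that avoids $F$ gives a vector in the column space of $Z_{a'}$ vanishing on (9). These vectors have disjoint supports, so they are independent. A determinant vanishes to order at least $v$ at a matrix of corank $v$. Hence $\prod_\ell f_{a,F,\ell}$ vanishes at $Z_{a'}$ to order at least
$$N(F)=\#\{G\in\Pi_{a'}:G\cap F=\emptyset\}.$$
Since $\sum_{G\in\Pi_{a'}}(|G\cap F|-1)=0$, we have
$$N(F)=\frac12\sum_{G\in\Pi_{a'}}\big||G\cap F|-1\big|. \tag{10}$$

Choose $F$ uniformly, and let $G$ be a cell of $\Pi_{a'}$ that is not a cell of $\Pi_a$. If $G$ is a union of cells of $\Pi_a$, then $|G\cap F|\ge2$. Otherwise $G$ contains a nonempty proper part of some cell of $\Pi_a$. Given the choices in all other cells, $|G\cap F|$ then takes two values, each with probability at least $1/t$. In both cases $\mathbb P(|G\cap F|\ne1)\ge1/t$. By (10), $\mathbb E N(F)\ge\Delta/(2t)$.

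Let $\Lambda_a$ be the number of transversals of $\Pi_a$, and let $\Lambda$ be a common multiple of these numbers. Define
$$f_a=\prod_F\prod_{\ell=1}^kf_{a,F,\ell}^{\,\Lambda/\Lambda_a}.$$
This polynomial has degree at most $\Lambda kn$ and is nonzero at $Z_a$. It vanishes to order at least $\Lambda\Delta/(2t)$ at every other $Z_{a'}$. Lemma 2 gives
$$M\le(1+2knt/\Delta)^{W_0}\le(3kt\log^2n)^{W_0}. \tag{11}$$

**Step 3: Recovering the pattern.** Every division that occurs is within distance $\Delta$ of some $\Pi_a$. It is determined by which cells of $\Pi_a$ it retains and by how it divides the at most $\Delta t$ remaining elements. This gives at most $2^nn^{\Delta t}=2^ne^{nt/\log n}$ possibilities for each $a$.

Finally, the cells can be labelled by $J_1$ in $|J_1|!\le n^{W_1/c}$ ways, and this determines the pattern. Multiplying all the counts, including (8) and (11), gives at most
$$(3kn\log^4n)^{W_0}\,(kn^{1/c})^{W_1}\,(6e)^n\,e^{2nt/\log n}.$$
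Since $6e<e^3$, the lemma follows. ∎

### D. Proof of Theorem 3

Let $\lambda$ be the coefficient of $|J|$ in the statement. A pattern with $W$ entries lies in $P$ with probability at most $(h/n)^W$. By Lemma 3, the probability that $P$ contains a pattern with parameters $(t,W,W_0)$ is at most
$$n^{W_0-\lambda W}\exp(3n+2nt/\log n).$$
This is at most $e^{-n}$ unless
$$W_0\ge\lambda W-\frac{4n}{\log n}-\frac{2nt}{\log^2n}. \tag{12}$$
There are $O(n^5)$ parameter triples. So with probability $1-o(1)$, (12) holds for every $(c,k)$-family in $P$, every basis chosen from it, and every $t\le n$ that bounds its weights.

Take any such family, and select a basis greedily in order of increasing weight. Let $r$ be its size. The vectors of weight at most $t$ form a $(c,k)$-family, and the selected ones among them form a basis of its span. Denote the two total weights by $W(t)$ and $W_0(t)$.

Put $\omega_t=1/(t(t+1))$ for $t<n$, and $\omega_n=1/n$. Then $\sum_{t=w}^n\omega_t=1/w$ for every $w\in[n]$. Consequently
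$$\sum_t\omega_tW(t)=|J|,\qquad\sum_t\omega_tW_0(t)=r,\qquad\sum_t\omega_t=1 .$$
Also $\sum_tt\,\omega_t\le1+\log n$. Multiplying (12) by $\omega_t$ and summing gives $r\ge\lambda|J|-7n/\log n$ for large $n$. ∎

### E. Proof of Theorem 1

For large $n$ we have $d\le\sqrt n$. Fix $\eta,\gamma,c$ as in Lemma 1, and put $k=\lfloor d^{2+\gamma}\rfloor$. Then $hk\le n^{\alpha+\gamma/2+o(1)}$. Assume that $P$ satisfies the conclusion of Theorem 3, an event that does not depend on $A$.

Let $A$ satisfy (2), and let $J_*$ be the set of partitions it keeps. If $|J_*|\ge\eta n$, Lemma 1 gives a $(c,k)$-family of size at least $\zeta n$ whose pattern lies in $P$. Therefore
$$\frac{(1-\delta+3\eta)n}{(1-3\eta)|J_*|}\ge1-\frac1c-\alpha-\frac\gamma2-o(1).$$
Since $\eta$, $\gamma$ and $1/c$ can be arbitrarily small, the theorem follows. ∎

### F. Proof of Theorem 2

Use the batches and anchors of Definition 4. The batch sizes are bounded and take at most two values.

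**Step 1: A balanced assignment.** Join a worker to a batch if it stores all the anchors of that batch. These edges are independent, and each has probability at least $(h/n)^b\ge(\log^2n)/n$. Delete edges independently to make every probability exactly $(\log^2n)/n$. With probability $1-o(1)$, the resulting graph $\Gamma$ has three properties:

1. Every batch has degree $(1+o(1))\log^2n$.
2. If $M'$ batches have a given size, every worker has at most $(M'/n+o(1))\log^2n$ neighbors among them.
3. No two batches have three common neighbors.

The first two follow from Chernoff bounds with deviation $\log^{1.8}n$ and a union bound. The third fails with probability at most $n^5((\log^2n)/n)^6=o(1)$.

Spread $w$ units from each batch evenly over its edges. Each edge carries at most one unit, and a worker receives at most $(M'/n+o(1))w$ units from a size class. Round these worker capacities up, and apply integrality of flows to each class. We obtain a subgraph in which every batch has exactly $w$ workers. Each worker has at most $(1-\delta-2\eta+o(1))w$ batches, containing at most $(1+o(1))w$ partitions in total. This is the assignment used in Definition 4.

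**Step 2: A matching survives.** Let workers straggle independently with probability $\delta'=\delta+n^{-1/3}$. This produces at least $s$ stragglers with probability $1-o(1)$, so by monotonicity it suffices to treat this model. Let $y_q$ be the number of surviving workers of batch $q$. For a sufficiently small constant $\theta>0$,
$$\mathbb P(y_q\le\theta w)\le\big((e/\theta)^\theta(\delta')^{1-\theta}\big)^w=o(1/n),$$
because $(\delta')^w=n^{-1-\eta+o(1)}$. So with high probability every $y_q$ exceeds $\theta w$.

Call $q$ *weak* if $y_q<(1-\delta-\eta)w$. Fix an integer $K$. By property 3, among any $K$ batches, each has at least $w-2K$ workers shared with none of the others. Hoeffding's inequality on these disjoint sets shows that all $K$ are weak with probability at most $e^{-K\eta^2w}$ for large $n$. The probability that some worker has $K$ weak batches is thus at most $nw^Ke^{-K\eta^2w}$. This is $o(1)$ for a large constant $K$.

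Now spread one unit from each batch evenly over its surviving workers. With high probability, every worker receives at most
$$\frac{1-\delta-2\eta+o(1)}{1-\delta-\eta}+\frac{K}{\theta w}\le1 .$$
Hall's condition follows, so the batches can be matched to distinct survivors.

**Step 3: Decoding.** Consider the $M\times M$ minor of $(z_{iq})$ on the matched workers, with $z_{iq}=0$ for unassigned pairs. It is a nonzero integer polynomial in algebraically independent numbers, and hence is nonzero. All batch sums can therefore be decoded. The code keeps at least $\min\{n,bM\}$ partitions and has load at most $(1+o(1))w$. Letting $\eta\to0$ sufficiently slowly proves the main assertion.

Finally, let $\delta=1-1/b$. Use $M=\lceil n/b\rceil=n-s$ batches of size at most $b$, make every partition an anchor, and use every edge of $\Gamma$. By property 2, the load is at most $(1+o(1))\log^2n$. For each $S$, the surviving graph is a random bipartite graph with $M$ vertices on each side and edge probability $(\log^2n)/n$. Such a graph has a perfect matching with probability $1-o(1)$ whenever its edge probability is at least $2(\log M)/M$ [18]. Markov's inequality shows that with probability $1-o(1)$ over $\Gamma$, a matching exists for a $1-o(1)$ fraction of the sets $S$. Decoding is as above. ∎

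### G. Proof of the Corollaries

Corollary 1 is Theorem 1 with $\alpha=0$ together with Theorem 2 with $b=1$.

For Corollary 2, apply Theorem 1 with a fixed $\alpha<\delta$. It allows at most $(1-\Omega(1))n$ kept partitions, which gives the first assertion. With high probability, every worker in a Bernoulli placement stores at most $6(h+\log n)$ partitions. This bounds the load of every code without relocation, which gives the second assertion. The third combines the first with the last part of Theorem 2.

For Corollary 3, choose one partition from each batch, and let $P$ record the locations of these partitions only. A worker holds any $v$ specified batches with probability at most $\big((d/b)/(n/b)\big)^v=(d/n)^v$, so $P$ is $d$-spread. Every code on the given placement keeps all $n/b$ chosen partitions. If it satisfies (2), Theorem 1 with $\alpha=0$ gives $1/b\le1-\delta+o(1)$. This fails for large $n$ when $b<1/(1-\delta)$. ∎
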